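# A tractability dichotomy for distributionally robust inequalities with structural information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case probabilities under known first and second moments admit semidefinite reformulations for several classes of unimodal distributions. Each of these classes consists of mixtures of distributions supported on lines through a common centre. We prove a converse. Take any weakly closed family of log-concave distributions that is closed under linear maps and contains no nonzero point mass. Over its mixtures with given, strictly feasible moments, consider the worst-case probability of leaving a polyhedron that contains the origin. Either the one-dimensional members of the family always give the exact bound, and semidefinite programs of polynomial size approximate it, or the bound cannot be computed to within $1/N$ in time polynomial in $N$ and the input size, unless P = NP. The same dichotomy holds for expected constraint violations. The hard side includes central convex unimodal distributions and mixtures of centred Gaussians. For log-concave distributions without mixing, we find the sharp tail asymptotics of the largest standardised coordinate, and show that it is NP-hard to distinguish a worst-case probability below $\epsilon$ from one above $1-\epsilon$.

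***Keywords***— optimal inequalities, unimodality, log-concavity, semidefinite programming, computational complexity

## 1 Introduction

Many decisions rest on the probability that a random vector $\xi$ leaves a safe region, or on the expected size of the violation. Often one knows only the first two moments of $\xi$ and a qualitative property such as unimodality. Let
$$\Xi=\{x\in\mathbb R^n \mid a_i^\top x<1,\ i=1,\dots,m\},\qquad \kappa_\Xi(x)=\max\{0,a_1^\top x,\dots,a_m^\top x\},$$
and let $\mathcal P_s$ be the set of distributions with the property in question. The best possible guarantee is
$$B(\Xi,\mu,S):=\sup\left\{\mathbb E_{\mathbb P}\,\ell(\kappa_\Xi(\xi))\ \middle|\ \mathbb P\in\mathcal P_s,\ \mathbb E_{\mathbb P}\,\xi=\mu,\ \mathbb E_{\mathbb P}\,\xi\xi^\top=S\right\}.\tag{$P$}$$
The choice $\ell(t)=\mathbb 1\{t\ge1\}$ gives a *probability inequality*, and $\ell(t)=(t-1)^+$ gives an *expectation inequality*.

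Without structural information, both problems are semidefinite programs (SDPs) [25, 26]. Popescu [18] brought convex classes of distributions into this framework through their generators. Van Parys, Goulart and Kuhn [23] obtained exact SDPs for $\alpha$-unimodal distributions; see also [10, 15]. Van Parys, Goulart and Morari [24] then set out to give a unified account of the structures for which $(P)$ is tractable. Their method applies to *Choquet star simplices*, which consist of the laws of $\lambda Z$, with $\lambda$ a fixed nonnegative random variable and $Z$ an arbitrary independent vector.

These multivariate inequalities rely on generators that live on lines, and their worst-case distributions are singular. Other natural classes have generators with densities in several dimensions. The standard example is central convex unimodality [4, 12], which is preserved by linear maps and convolutions and is used in stochastic control [11]. It is natural to ask whether a better method could handle such classes. Hardness is known for higher moments and for support constraints [2], but we know of no earlier classification of the structural assumptions themselves.

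This paper gives such a classification for all linearly invariant classes with log-concave generators. Theorem 2.1 shows that **if generators of dimension at least two improve on the one-dimensional ones in even a single strictly feasible instance, then $(P)$ has no fully polynomial approximation scheme unless P = NP.** Otherwise, an extension of the method of [24] gives such a scheme, provided that one constant and one function of three variables can be evaluated efficiently. The statement has the same form as the dichotomy of Thapper and Živný [22] for finite-valued constraint satisfaction, where either one basic relaxation is exact or the problem is hard.

### 1.1 Log-concavity without mixing

Mixture classes allow heavy tails. To obtain exponentially small bounds, one may instead assume that $\xi$ is itself log-concave. Sharp univariate inequalities of this kind are given by Pinelis [17] and by Grechuk and Zabarankin [8].

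For a fixed positive definite correlation matrix, we show that the worst-case probability of $\max_i\xi_i\ge t$ is asymptotic to $\omega e^{-1-t}$, where $\omega$ is the largest number of pairwise uncorrelated coordinates. A uniform version of this estimate implies that even distinguishing a worst-case risk of 1% from one of 99% is NP-hard.

### 1.2 Outline of the paper

Section 2 defines the structures and states the dichotomy. Sections 3 and 4 prove its two halves. Section 5 treats specific classes. An inequality for log-concave distributions is proved in Appendix A, and the proofs for Section 5 are in Appendix B. Table 1 summarises the results.

| Ambiguity set $\mathcal P_s$ | Worst-case probability | Reference |
|---|---|---|
| All distributions | SDP | [25] |
| $\alpha$-unimodal, $\gamma$-monotone | SDP | [23, 24] |
| Radially exact structure | Approximated by polynomial-size SDPs | Thm. 2.1(i) |
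| Any other structure | Hard at inverse polynomial accuracy | Thm. 2.1(ii) |
| Central convex unimodal; centred Gaussian mixtures | Hard in this sense, also at small risk | Cor. 5.2 |
| Log-concave, without mixing | Hard to distinguish $\epsilon$ from $1-\epsilon$ | Cor. 5.3 |

Table 1: Complexity of problem $(P)$. "Structure" refers to Definition 2.1.

### 1.3 Notation

We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, and $\sigma$ for surface measure on the unit sphere. A *gauge* is a finite, nonnegative, sublinear function. Random vectors are identified with their laws, and $\mathbb E[X;A]$ means $\mathbb E[X\mathbb 1_A]$. The positive constants $c,C$ may change from line to line.

Throughout, $\ell:\mathbb R_+\to\mathbb R_+$ is nondecreasing and right-continuous, and
$$\ell(t)\le C_\ell t^2,\qquad \ell(t+1)-\ell(t)\le C_\ell\qquad(t\ge0).\tag{1}$$
Both examples above qualify. Condition (1) implies $\ell(t)\le2C_\ell t$. We often use the identity $\ell(b)-\ell(a)=\int\mathbb 1\{a<t\le b\}\,\mathrm d\ell(t)$ for $a\le b$.

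## 2 Expectation inequalities for linearly invariant structures

### 2.1 Structures and known results

We use three standard facts about log-concave distributions, which are allowed to be degenerate.

- **(L1)** Linear images, products and weak limits of log-concave distributions are log-concave. Each has a log-concave density on the affine hull of its support [3, 19].
- **(L2)** A real log-concave $\lambda$ with $\mathbb E\lambda^2\le1$ satisfies $\mathbb P(|\lambda|>t)\le e^{1-t}$ [16, Lemma 5.7]. Hence the log-concave laws on $\mathbb R^d$ with $\mathbb E|X|^2\le R$ form a weakly compact set on which all moments are continuous.
- **(L3)** A log-concave density $f$ on $\mathbb R^d$ with mean zero and identity covariance satisfies $f(x)\le Ce^{-c|x|}$ everywhere and $f(x)\ge c$ for $|x|\le c$. The constants depend only on $d$ [14, 16].

**Definition 2.1** (Structure)**.** *A structure is a sequence $\mathcal G=(\mathcal G_n)_{n\ge1}$ of weakly closed sets of log-concave distributions on $\mathbb R^n$, called generators, such that $AX\in\mathcal G_k$ for all $X\in\mathcal G_n$ and $A\in\mathbb R^{k\times n}$. We require that $\mathcal T:=\{\lambda\in\mathcal G_1\mid\mathbb E\lambda^2=1\}$ is nonempty and does not contain the constant $1$. The set $\mathcal P_s$ consists of all mixtures of generators.*

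The requirement on $\mathcal T$ excludes only two cases: $\mathcal P_s$ consists of the point mass at zero, or it contains every distribution.

Every Choquet star simplex whose generating variable has a log-concave density comes from a structure. This covers the $\alpha$-unimodal classes with $\alpha\ge1$ and the $\gamma$-monotone classes of [24]. The symmetric log-concave laws form a structure, and its mixtures are the central convex unimodal distributions [4, 12]. The centred Gaussian laws form another.

Put $\tau:=\max_{\lambda\in\mathcal T}\mathbb E\lambda$. By compactness, $0\le\tau<1$. Every generator therefore satisfies
$$\operatorname{Cov}X\succeq(1-\tau^2)\,\mathbb EXX^\top,\tag{2}$$
so it has a density on the range of $\mathbb EXX^\top$. The dimension of this subspace is its *rank*. A generator is *radial* if its rank is at most one, that is, if it equals $\lambda z$ with $\lambda\in\mathcal T$ and $z\in\mathbb R^n$.

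We call $X\in\mathcal G_d$ *$R$-regular* if $R^{-1}I\preceq\mathbb EXX^\top\preceq RI$. By (2) and (L3), its density is then at most $Ce^{-c|x|}$, with constants depending only on $d,R,\tau$.

By Jensen's inequality, the moments of any mixture lie in the convex set
$$\mathcal M_n:=\{(\mu,S)\mid S\succeq0,\ \mu\mu^\top\preceq\tau^2S\}.$$
Every point of $\mathcal M_n$ is attained by a mixture of radial generators. Indeed, take $\lambda Z$, where $\lambda\in\mathcal T$ has mean $\tau$, and $Z$ is independent with mean $\mu/\tau$ and second moment $S$. Here and below, $\mu/\tau:=0$ when $\tau=0$. Points in the relative interior of $\mathcal M_n$ are called *strictly feasible*.

### 2.2 The dichotomy

Let $B_{\rm rad}$ be the value of $(P)$ when only radial generators may be mixed. Both $B$ and $B_{\rm rad}$ are finite and concave on $\mathcal M_n$. Finitely many expectations can always be matched by a finitely supported measure [21], so finite mixtures suffice in both problems.

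**Definition 2.2** (Radial exactness)**.** *The pair $(\mathcal G,\ell)$ is radially exact if $B=B_{\rm rad}$ for every $n$, every $\Xi$ and every strictly feasible $(\mu,S)$.*

For fixed $(\mathcal G,\ell)$, an *instance* consists of rational $a_1,\dots,a_m$, $\mu$, $S\succ0$ and an integer $N\ge2$ written in unary, with the promise that
$$a_i^\top Sa_i\le N\quad\forall i,\qquad \mu^\top S^{-1}\mu\le(1-1/N)\,\tau^2.\tag{3}$$
The task is to compute $B(\Xi,\mu,S)$ to within $1/N$.

The univariate generators enter through the function
$$F(\theta,u,v):=\sup\left\{\mathbb E\,\ell(u\lambda^++v\lambda^-)\ \middle|\ \lambda\text{ a finite mixture from }\mathcal T,\ \mathbb E\lambda=\tau\theta\right\},$$
defined for $|\theta|\le1$ and $u,v\ge0$. We call $(\mathcal G,\ell)$ *effective* if $\tau$, and $F$ at rational arguments with $u,v\le N$, can be computed to within $1/N$ in time polynomial in $N$ and the length of the arguments. For a Choquet star simplex, $F$ is a weighted sum of two univariate integrals.

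**Theorem 2.1** (Dichotomy)**.** *Let $\mathcal G$ be a structure and let $\ell$ be as in Section 1.3.*

*(i) If $(\mathcal G,\ell)$ is radially exact, then for every instance $B$ is within $1/N$ of the value of an SDP of size polynomial in $n,m,N$. If the pair is also effective, all instances can be solved in polynomial time.*

*(ii) If $(\mathcal G,\ell)$ is not radially exact, then no polynomial-time algorithm solves all instances, unless P = NP.*

Part (ii) makes no computability assumption.

## 3 Radial inequalities as semidefinite programs

We prove part (i) by extending the transformation of [24, Theorem 2.1] from one generating distribution to a family, and then discretising.

*Proof of Theorem 2.1(i).* The function $F$ is nonnegative, concave in $\theta$, and nondecreasing in $u$ and $v$. It is also Lipschitz in $u$ and in $v$, with some integer constant $\Lambda$. To see this, let $\lambda\in\mathcal T$ have density $f$. Then $\mathbb E\ell(u\lambda^+)=\int\mathbb P(\lambda\ge t/u)\,\mathrm d\ell(t)$ has derivative
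$$\int tu^{-2}f(t/u)\,\mathrm d\ell(t)\le Cu^{-1}\int e^{-ct/u}\,\mathrm d\ell(t)\le C.$$

Write $\kappa=\kappa_\Xi$ and $\nu=\mu/\tau$. A radial generator $\lambda z$ with $\mathbb E\lambda=\tau\theta$ has moments $(\tau\theta z,zz^\top)$, and $\kappa(\lambda z)=\kappa(z)\lambda^++\kappa(-z)\lambda^-$. Hence $B_{\rm rad}$ equals
$$V(\nu):=\sup\left\{\mathbb EF(\Theta,\kappa(Z),\kappa(-Z))\ \middle|\ \mathbb E\,\Theta Z=\nu,\ \mathbb EZZ^\top\preceq S\right\},$$
where $(\Theta,Z)$ is finitely supported in $[-1,1]\times\mathbb R^n$. Relaxing the second moment to $S_0\preceq S$ does not change the supremum, because one can mix in, with weight $\epsilon\downarrow0$, a radial mixture with moments $(\mu,S_0+(S-S_0)/\epsilon)$.

Put $a_0=0$ and fix an integer $K\geq 2$. Let $\iota=(i,j,\theta,u,v)$ range over $0\le i,j\le m$ and over multiples $\theta\in[-1,1]$ and $u,v\in[0,K]$ of $1/K$. Consider the SDP
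$$\begin{aligned}V_K(\nu):=\max\ &\sum_\iota\Big[\pi_\iota F(\theta,u,v)-\Lambda(u\pi_\iota-a_i^\top z_\iota)^+-\Lambda(v\pi_\iota+a_j^\top z_\iota)^+\Big]\\ \text{s.t. }&\begin{pmatrix}Z_\iota&z_\iota\\z_\iota^\top&\pi_\iota\end{pmatrix}\succeq0,\quad\sum_\iota\pi_\iota=1,\quad\sum_\iota\theta z_\iota=\nu,\quad\sum_\iota Z_\iota=S.\end{aligned}$$
With $s=1-1/K$, we claim that
$$sV(\nu)-2\Lambda(1+mN)/K\ \le\ V_K(s\nu)\ \le\ V(s\nu).\tag{4}$$
For the upper bound, put mass $\pi_\iota$ at $(\theta,z_\iota/\pi_\iota)$ and use that $F$ is monotone and Lipschitz.

For the lower bound, start from a feasible $(\Theta,Z)$ and choose $i,j$ attaining $\kappa(Z),\kappa(-Z)$. Round these two values down to the grid in $[0,K]$. Each decreases by at most $(1+\kappa(\pm Z)^2)/K$, and $\mathbb E\kappa(\pm Z)^2\le mN$. Round $s\Theta$ randomly to a neighbouring grid point $\Theta'$, preserving its conditional mean. Then $\Theta'=s\Theta+(1-s)\theta''$ with $|\theta''|\le1$, so $F(\Theta',u,v)\ge sF(\Theta,u,v)$. Collect the moments belonging to each index $\iota$ and add the slack $S-\mathbb EZZ^\top$ to one block. The resulting point is feasible and incurs no penalties. This proves (4).

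The function $s\mapsto V(s\nu)$ is concave on $|s|\le1+1/(2N)$, with values in $[0,C_\ell mN]$. It is therefore $2C_\ell mN^2$-Lipschitz on $[0,1]$, and a polynomial $K$ gives error at most $1/(2N)$.

In the effective case, replace the values of $F$ by rational approximations, and replace $s\nu$ by a slightly smaller rational multiple of $\mu$. The feasible set is bounded. An explicit point with positive definite blocks is obtained by spreading $\operatorname{diag}(S,1)/(4N)$ evenly over all blocks and adding the remainder to one block with $\theta=1$. The ellipsoid method [9] thus solves the program to the required accuracy in polynomial time. □

## 4 Hardness for all other structures

A mixture of radial generators can be extended into new coordinates separately along each line. A log-concave generator with a density must instead be extended consistently over a whole patch of directions. We use this consistency to encode a constraint satisfaction problem.

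### 4.1 Critical generators

For a gauge $\kappa$ on $\mathbb R^d$ and $q(x)=x^\top Yx+2y^\top x$, put
$$\Psi_\kappa(X):=\mathbb E\,\ell(\kappa(X))-\mathbb E\,q(X).$$
If $Y\succ0$, then $\Psi_\kappa(X)\le C-c\,\mathbb E|X|^2$, locally uniformly in $\kappa$.

On generators with bounded second moments, $\Psi_\kappa(X)$ is jointly continuous in $X$ (weakly) and $\kappa$ (uniformly on the sphere). This follows from (L2), because $\ell$ is continuous at zero and $\kappa(X)$ has no atom in $(0,\infty)$. Hence, for $Y\succ0$, the maxima of $\Psi_\kappa$ over all generators and over the radial ones are attained and depend continuously on $\kappa$. We call $(\kappa,q)$ a *gap pair* if $Y\succ0$ and the first maximum exceeds the second.

**Definition 4.1** (Critical generator)**.** *Let $d\ge2$, $Y\succ0$ and $\kappa=\kappa_0+\eta|\cdot|$, where $\kappa_0$ is a rational polyhedral gauge and $\eta>0$ is rational. A maximiser $X_*$ of $\Psi_\kappa$ over $\mathcal G_d$, with value $\Phi$, is critical if it has rank $d$ and there are $\epsilon_0,R>0$ such that*
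$$X\in\mathcal G_d,\quad\Psi_{(1+\epsilon_0)\kappa}(X)>\Phi\quad\Longrightarrow\quad X\text{ is }R\text{-regular}.\tag{5}$$

**Lemma 4.1.** *If $(\mathcal G,\ell)$ is not radially exact, a gap pair exists. If a gap pair exists, so does a critical generator.*

*Proof.* Suppose $B>B_{\rm rad}$ at a strictly feasible $(\mu,S)$ for some $\Xi$. A supergradient of $B_{\rm rad}$ gives $Y,y$ such that $(\mu,S)$ maximises
$$B_{\rm rad}(\Xi,\mu',S')-\operatorname{Tr}(YS')-2y^\top\mu'$$
over $(\mu',S')\in\mathcal M_n$. Call the maximum $r$. Since $B_{\rm rad}\ge0$ and $(0,S')\in\mathcal M_n$ for all $S'\succeq0$, we have $Y\succeq0$. Every radial generator has $\Psi_{\kappa_\Xi}\le r$. Some mixture, and hence some generator, has $\Psi_{\kappa_\Xi}>r$. Both facts survive adding a small positive multiple of $I$ to $Y$, which gives a gap pair.

Now let $d$ be the least dimension in which a gap pair exists. Clearly $d\ge2$. By continuity, we may take its gauge to have the form in Definition 4.1. Every maximiser has rank $d$, since otherwise restricting $\kappa$ and $q$ to the span of its support would give a gap pair in smaller dimension.

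If (5) failed for all $\epsilon_0,R$, there would be generators $X_i$ that are not $i$-regular and satisfy $\Psi_{(1+1/i)\kappa}(X_i)>\Phi$. Their second moments are bounded, so a subsequence would converge to a maximiser of rank less than $d$. □

Fix a critical generator $X_*$ with moments $(\mu_*,S_*)$. For the rest of Section 4, the constants $c,C$ depend only on $\mathcal G$, $\ell$ and the data in Definition 4.1. We first find a patch of directions in which the loss responds to perturbations at first order.

**Lemma 4.2.** *There are a unit vector $e$ and $r_0,s_0\in(0,1]$ such that*
$$\mathbb E\big[\ell((1+s)\kappa(X_*))-\ell(\kappa(X_*));\ \hat X_*\in D\big]\ge c\,s\,\sigma(D)$$
*for all $0\le s\le s_0$ and all Borel sets $D$ of unit vectors within distance $r_0$ of $e$. Moreover, $\mathbb E\ell((1-s)\kappa(X_*))\ge\mathbb E\ell(\kappa(X_*))-Cs$ for $0\le s\le1/2$.*

*Proof.* Let $\Omega$ be the interior of the support of $X_*$. Then $\kappa(\Omega\setminus\{0\})$ is an open interval $(t_0,t_1)$. We show that $\ell$ is not constant on it.

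Suppose that $\ell=\ell_0$ there. The matrix $G=YS_*+y\mu_*^\top$ is nonzero, because $YS_*$ has rank $d\ge2$. For $A_s=I-sG$ and small $s>0$,
$$\mathbb Eq(A_sX_*)=\mathbb Eq(X_*)-2s\operatorname{Tr}(G^\top G)+O(s^2),\qquad\kappa(A_sx)\ge(1-Cs)\kappa(x).$$
Thus $\ell(\kappa(A_sx))\ge\ell_0$ on $\Omega$, outside the set $N_s=\{x\in\Omega\mid(1-Cs)\kappa(x)\le t_0\}$.

If $t_0=0$, this set is null. If $t_0>0$, then $\kappa>t_0$ on the convex set $\Omega$. Any $x,x'\in N_s$ therefore satisfy
$$\eta\big(|x|+|x'|-|x+x'|\big)\le\kappa(x)+\kappa(x')-\kappa(x+x')=O(s).$$
Their lengths are bounded above and below, so the angle between them is $O(\sqrt s)$. The set $N_s$ also has radial thickness $O(s)$. As $d\ge2$, its volume is $o(s)$. In both cases $\Psi_\kappa(A_sX_*)>\Phi$ for small $s$, a contradiction.

We can thus choose $x_0\in\Omega\setminus\{0\}$ with $\kappa(x_0)$ in the support of $\mathrm d\ell$. Set $e=\hat x_0$. The density of $X_*$ is bounded below near $x_0$. For small $r_0,s_0$ and all $t$ near $\kappa(x_0)$, polar coordinates give
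$$\mathbb P\big(t/(1+s)\le\kappa(X_*)<t,\ \hat X_*\in D\big)\ge c\,s\,\sigma(D).$$
Integration against $\mathrm d\ell(t)$ proves the first claim. The variable $\kappa(X_*)$ has density at most $Ce^{-ct}$, so the decrease in the second claim is at most $Cs\int te^{-ct}\,\mathrm d\ell(t)\le Cs$. □

### 4.2 A hard problem for seminorms

The next lemma uses the repeated colouring game, whose symmetry under permutations of the colours was exploited in [7]. Expressing the value of a game through a Euclidean norm follows [5].

**Lemma 4.3.** *For every $\gamma>0$, one can map a Boolean formula in polynomial time to seminorms $h_1,\dots,h_M$ on $\mathbb R^k$, each given as a maximum of rational linear forms, such that $h_j(w)\le k|w|$ and the following hold.*

*(a) If the formula is satisfiable, there is a finitely supported random vector $w$ with $\mathbb Ew=0$, $\mathbb Eww^\top=I/k$ and $h_j(w)\ge1$ for all $j$ almost surely.*

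*(b) Otherwise, $M^{-1}\sum_jh_j(w)\le\gamma|w|$ for every $w$.*

*Proof.* For some $\epsilon_1>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs $(V,E)$ from those in which every 3-colouring leaves at least a fraction $\epsilon_1$ of the edges monochromatic [7].

Consider the following game. One player receives a random edge and colours its ends differently. The other receives a random end of that edge and colours it. They win if they agree. For graphs of the second kind, they win with probability at most $1-\epsilon_1/2$. By the parallel repetition theorem [20], there is an even $t$, depending only on $\gamma$ and $\epsilon_1$, for which they win $t$ simultaneous independent copies with probability at most $\gamma^2$.

Index the seminorms by $j\in E^t$ and the coordinates by $(v,a)\in V^t\times\{1,2,3\}^t$. Write $v\sim j$ if each $v_i$ is an end of $j_i$. Define
$$h_j(w):=|V|^{t/2}\max_b\ 2^{-t}\sum_{v\sim j}|w_{v,b(v)}|,$$
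where $b$ ranges over the first player's $6^t$ answers and $b(v)$ is the colouring that $b$ induces on $v$. For fixed $t$, this is a maximum of a constant number of linear forms.

For (a), take a proper colouring and apply an independent random permutation of the colours in each of the $t$ positions. Each $v$ receives a uniformly distributed label $\chi(v)$. Set $w_{v,a}=\pm|V|^{-t/2}\mathbb 1\{a=\chi(v)\}$, with independent fair signs.

For (b), fix $w$ and a maximising answer $b_j$ for each $j$. Let $p_{v,a}$ be the fraction of those $j$ with $v\sim j$ that have $b_j(v)=a$. By regularity and the Cauchy–Schwarz inequality,
$$\frac1M\sum_jh_j(w)=|V|^{-t/2}\sum_{v,a}p_{v,a}|w_{v,a}|\le|w|\Big(|V|^{-t}\sum_v\max_ap_{v,a}\Big)^{1/2}.$$
The expression in parentheses is the winning probability of a pair of strategies, so it is at most $\gamma^2$. □

### 4.3 The reduction

*Proof of Theorem 2.1(ii).* Lemma 4.1 provides a critical generator. Apply Lemma 4.3 to a formula of length $p\ge2$, with a constant $\gamma$ to be chosen below. Put $\delta=p^{-K}$ and $\zeta=\delta^3$, where the integer constant $K$ is chosen after $\gamma$.

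*Step 1: the polyhedron.* Choose a rational $r\le r_0/2$ with $c/M\le r^{d-1}\le C/M$, and rational unit vectors $e_1,\dots,e_M$ within $r_0/2$ of $e$ and more than $6r$ apart. Inverse stereographic projection of a rational grid provides them. Let $D_j$ and $D_j'$ be the sets of unit vectors within $r$ and $3r$ of $e_j$. The $D_j'$ are disjoint, and all these caps have measure between $c/M$ and $C/M$.

The quantities $k$ and $1/r$ are polynomial in $p$. For large $K$, we therefore have $\zeta\le r$, and $\delta k/r^2$ is smaller than any prescribed constant.

Let $U$ be a rational grid in the unit ball, with $O(\zeta^{-d})$ points, that comes within $\zeta$ of every unit vector. Put $U_j=\{u\in U\mid|u-e_j|\le2r\}$. On $\mathbb R^d\times\mathbb R^k$ define
$$\tilde\kappa(x,w):=\kappa_0(x)+\max\Big\{\max_{u\in U}\eta u^\top x,\ \max_j\max_{u\in U_j}\big[\eta u^\top x+\delta h_j(w)\big]\Big\}.$$
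Taking $u$ within $\zeta$ of $\hat x$ gives, for every $j$,
$$(1-\zeta)\kappa(x)+\delta h_j(w)\mathbb 1\{\hat x\in D_j\}\ \le\ \tilde\kappa(x,w)\ \le\ \kappa(x)+\delta k|w|.\tag{6}$$
In particular $\tilde\kappa\ge0$, so it is the gauge of a polyhedron $\Xi$ given by polynomially many rational inequalities.

If $u\in U_j$ and $\hat x\notin D_j'$, then $|u-\hat x|>r$ and $u^\top x\le(1-r^2/2)|x|$. Consequently,
$$\tilde\kappa(x,w)\le\kappa(x)+\delta\sum_jh_j(w)\mathbb 1\{\hat x\in D_j'\}\qquad\text{if }\ \delta k|w|\le\eta r^2|x|/2.\tag{7}$$
For a distribution on $\mathbb R^d\times\mathbb R^k$, set
$$\tilde\Psi(X,W):=\mathbb E\ell(\tilde\kappa(X,W))-\mathbb Eq(X)-\mathbb E|W|^2.$$

*Step 2: an upper bound.* Suppose that $M^{-1}\sum_jh_j\le\Gamma|\cdot|$. We show that every generator $(X,W)$, and hence every mixture, satisfies
$$\tilde\Psi(X,W)\le\Phi+C_1\Gamma^2\delta^2,\tag{8}$$
where $C_1$ does not depend on $\gamma$ or on the formula. Note that $X\in\mathcal G_d$.

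Suppose first that $X$ is not $R$-regular. By (6),
$$\tilde\kappa(x,w)\le\max\{(1+\epsilon_0)\kappa(x),\ (1+1/\epsilon_0)\delta k|w|\}.$$
Since $\delta k$ is small, (1) gives $\ell(\tilde\kappa)\le\ell((1+\epsilon_0)\kappa(x))+|w|^2$. Then (5) yields $\tilde\Psi\le\Phi$.

Suppose next that $X$ is $R$-regular. Where the condition in (7) fails, (6) gives $\tilde\kappa\le C\delta k|w|/r^2$, and so $\ell(\tilde\kappa)\le|w|^2/2$. Thus, everywhere,
$$\ell(\tilde\kappa)\le\ell(\kappa(x))+\sum_j\mathbb 1\{\hat x\in D_j'\}\big[\ell(\kappa(x)+\delta h_j(w))-\ell(\kappa(x))\big]+\tfrac12|w|^2.$$
Theorem A.1 bounds the expectation of the $j$th summand by $C\delta\,\mathbb Eh_j(W)/M$. Hence
$$\tilde\Psi\le\Phi+C\Gamma\delta\,\mathbb E|W|-\tfrac12\mathbb E|W|^2,$$
and completing the square proves (8).

*Step 3: a lower bound.* Suppose the formula is satisfiable. Take $w$ from Lemma 4.3(a), independent of $X_*$, and put
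$$W_*:=\rho\,\delta\,w\,\frac{e^\top X_*}{\sqrt{e^\top S_*e}}$$
for a small rational constant $\rho>0$. Given $w$, the pair $(X_*,W_*)$ is a linear image of $X_*$. Its law is therefore a mixture of generators. It has mean $(\mu_*,0)$ and second moment $S_*\oplus(\rho^2\delta^2/k)I$.

If $\hat X_*\in D_j$, then $e^\top X_*\ge|X_*|/2$, and (6) gives $\tilde\kappa\ge(1+c\rho\delta^2-\zeta)\kappa(X_*)$. Elsewhere $\tilde\kappa\ge(1-\zeta)\kappa(X_*)$. Since $\sigma(\bigcup_jD_j)\ge c$, Lemma 4.2 gives, for small $\delta$,
$$\tilde\Psi(X_*,W_*)\ge\Phi+c\rho\delta^2-C\zeta-\rho^2\delta^2\ge\Phi+3c_1\delta^2.\tag{9}$$
Here we have fixed $\rho\le c/2$. The constant $c_1>0$ does not depend on $\gamma$ or on the formula.

*Step 4: rational moments.* Consider the pairs
$$(\mu_0,S_0)=(1-\zeta)(\mu_*,S_*)+\zeta(\mu',S'),\qquad|\mu'|\le\tau/2,\quad I\preceq S'\preceq3I.$$
Choose one whose entries are dyadic with $O(\log(1/\zeta))$ bits. When $\tau=0$, we have $\mu_0=0$. Set
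$$\mu=(\mu_0,0),\qquad S=S_0\oplus(\rho^2\delta^2/k)I,\qquad b=\Phi+\operatorname{Tr}(YS_0)+2y^\top\mu_0+\rho^2\delta^2.$$
Joint convexity gives $\mu^\top S^{-1}\mu\le(1-3\zeta/4)\tau^2$, so (3) holds for a polynomial $N$.

In the satisfiable case, give weight $1-\zeta$ to the law from Step 3, and weight $\zeta$ to a radial mixture with moments $(\mu',0)$ and $S'\oplus(\rho^2\delta^2/k)I$. The latter has $\tilde\Psi\ge-C$, and the combined law has moments $(\mu,S)$. Choose $\gamma$ with $C_1\gamma^2\le c_1$. Then (8) and (9) give
$$\begin{aligned}\text{satisfiable}&\ \Longrightarrow\ B(\Xi,\mu,S)\ge b+2c_1\delta^2,\\ \text{unsatisfiable}&\ \Longrightarrow\ B(\Xi,\mu,S)\le b+c_1\delta^2.\end{aligned}\tag{10}$$

An approximation of $B$ to inverse polynomial accuracy thus decides satisfiability. Apart from fixed rational constants, the reduction needs only $(\mu_0,S_0)$ and an approximation of $b$ to within $\zeta$. These occupy $O(\log p)$ bits and depend only on $p$. A polynomial-time algorithm would therefore place satisfiability in P/log, which implies P = NP by a theorem of Karp and Lipton [13]. □

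## 5 Examples

### 5.1 Convex unimodal distributions and Gaussian mixtures

For centred generators, radial exactness can be read off directly.

**Corollary 5.1** (Centred structures)**.** *Suppose that all generators have mean zero and $\ell(t)=\mathbb 1\{t\ge1\}$. Then $(\mathcal G,\ell)$ is radially exact if and only if every generator is radial. A single generator of rank two therefore places the problem in case (ii) of Theorem 2.1.*

For the two main examples, hardness also holds at small risk levels.

**Corollary 5.2** (Convex unimodal and Gaussian mixture inequalities)**.** *Let $\mathcal P_s$ be the central convex unimodal distributions, or the mixtures of centred Gaussians with arbitrary covariances. Unless P = NP, neither the probability inequality nor the expectation inequality can be computed in polynomial time in the sense of Section 2.2. For every fixed $\epsilon>0$, this remains true for the probability inequality on instances with $B\le\epsilon$.*

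### 5.2 Log-concave distributions

Let $\Sigma\succ0$ be an $n\times n$ correlation matrix. Write $B_{\rm lc}(t,\Sigma)$ for the supremum of $\mathbb P(\max_i\xi_i\ge t)$ over log-concave $\xi$ with mean zero and covariance $\Sigma$. Let $\omega$ be the size of the largest principal submatrix of $\Sigma$ equal to the identity.

Denote the bound for $n=1$ by $\varphi(t)$. It satisfies $\varphi(t)\le e^{1-t}$ by (L2), and $\varphi(t)\sim e^{-1-t}$ as $t\to\infty$ [17, Theorem 2.5].

**Theorem 5.1** (Log-concave probability inequality)**.** *For every $\beta\in(0,1/2]$ there are $c,t_0>0$, depending only on $\beta$, with the following property. If every nonzero off-diagonal entry of $\Sigma$ has modulus in $[\beta,1-\beta]$ and $t\ge t_0$, then*
$$1-\exp(-\omega e^{-1-t})\ \le\ B_{\rm lc}(t,\Sigma)\ \le\ \omega\,\varphi(t)+ne^{-(1+c)t}.$$
*In particular, $B_{\rm lc}(t,\Sigma)\sim\omega e^{-1-t}$ as $t\to\infty$, for every fixed correlation matrix $\Sigma\succ0$.*

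**Corollary 5.3** (Inapproximability)**.** *For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish $B_{\rm lc}(t,\Sigma)\le\epsilon$ from $B_{\rm lc}(t,\Sigma)\ge1-\epsilon$.*

## 6 Conclusion

Assume P ≠ NP. Among effective, linearly invariant classes with log-concave generators, problem $(P)$ has a fully polynomial approximation scheme exactly when one-dimensional generators suffice. Within this setting, the reliance of the known inequalities on radial distributions cannot be removed. Assuming log-concavity without mixing gives much smaller tail bounds, but these are hard to approximate even coarsely.

Theorem 2.1(ii) does not exclude approximation schemes that are polynomial only for each fixed accuracy. It also does not address linear or block unimodality, which we have not described by structures in the sense of Definition 2.1.

## A Slices of log-concave distributions

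The following inequality says that a log-concave vector $(X,W)$ cannot concentrate the large values of a seminorm of $W$ on a small set of directions of $X$. Its constant is independent of the dimension of $W$.

**Theorem A.1.** *Let $(X,W)$ be log-concave on $\mathbb R^d\times\mathbb R^k$, and let $X$ have density at most $C_0e^{-c_0|x|}$. Let $\kappa\ge\eta|\cdot|$ be a gauge, with $\eta>0$. For every seminorm $h$ on $\mathbb R^k$ and every Borel set $D$ of unit vectors,*
$$\mathbb E\big[\ell(\kappa(X)+h(W))-\ell(\kappa(X));\ \hat X\in D\big]\le C\,\sigma(D)\,\mathbb Eh(W),$$
*where $C$ depends only on $d,c_0,C_0,\kappa,\ell$.*

*Proof.* We may assume that $(X,W)$ has a log-concave density $\phi$. The general case follows by applying the result to $2h$ and $W+\epsilon Z$, with $Z$ an independent standard Gaussian, and using Fatou's lemma as $\epsilon\downarrow0$. We may also assume $H:=\mathbb Eh(W)>0$. Put
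$$g(x,s)=\int_{h(w)\ge s}\phi(x,w)\,\mathrm dw,\qquad g_0(x)=\int_{h(w)\le2H}\phi(x,w)\,\mathrm dw.$$
Then $g_0\le C_0$, and $\int g_0\ge1/2$ by Markov's inequality.

Let $s\ge4H$. If $h(w)\ge s$ and $h(w')\le2H$, then $h((w+w')/2)\ge s/4$. The Prékopa–Leindler inequality [19] in the variable $w$ gives
$$g\Big(\frac{x+x'}2,\frac s4\Big)\ge\sqrt{g(x,s)\,g_0(x')}\ge\sqrt{g(x,s)/C_0}\ g_0(x').$$
The integral of the left side over $x'$ is $2^d\,\mathbb P(h(W)\ge s/4)\le2^{d+2}H/s$. Hence $g(x,s)\le C\min\{1,(H/s)^2\}$ for all $s>0$. We also have $g(x,s)\le C_0e^{-c_0|x|}$. A geometric mean of these bounds, with weights $3/4$ and $1/4$, gives
$$g(x,s)\le Ce^{-c|x|}\psi(s),\qquad\psi(s):=\min\{1,(H/s)^{3/2}\},\qquad\int_0^\infty\psi(s)\,\mathrm ds=3H.$$

The expectation in the theorem equals
$$\int\int_{\hat x\in D,\ \kappa(x)<t}g(x,t-\kappa(x))\,\mathrm dx\,\mathrm d\ell(t).$$
Use polar coordinates with radial variable $\kappa(x)$, and substitute $s=t-\kappa(x)$. This bounds the integral by
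$$C\sigma(D)\int_0^\infty\psi(s)\int_{(s,\infty)}e^{-c(t-s)}\,\mathrm d\ell(t)\,\mathrm ds.$$
By (1), the inner integral is bounded uniformly in $s$. □

## B Proofs

*Corollary 5.1:*

If all generators are radial, there is nothing to prove. Otherwise, some $X\in\mathcal G_2$ has identity covariance. Take $\Xi=(-1,1)^2$, $\mu=0$ and $S=sI$. The density of $X$ is bounded, so $\sqrt sX$ shows that $B\ge1-C/s$.

By (L3), a radial generator $\lambda z$ lies in $\Xi$ with probability at least $c(1+|z|^2)^{-1/2}$. Jensen's inequality gives $B_{\rm rad}\le1-c(1+2s)^{-1/2}$. Thus $B>B_{\rm rad}$ for large $s$. □

*Corollary 5.2:*

For the expectation inequality, take $\kappa=|\cdot|$ and $q=a|\cdot|^2$ on $\mathbb R^2$. Let $\beta_1=\max_{\lambda\in\mathcal T}\mathbb E|\lambda|$. Radial generators have $\Psi_\kappa\le\beta_1^2/(4a)$. A planar generator with $\mathbb E|X|=\beta_2(\mathbb E|X|^2)^{1/2}$ can be scaled to have $\Psi_\kappa\ge\beta_2^2/(4a)-1$.

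In the convex unimodal case, Khintchine's representation [4] gives $\beta_1=\sqrt3/2$, and the uniform law on a disc has $\beta_2=2\sqrt2/3$. In the Gaussian case, $\beta_1=\sqrt{2/\pi}$ and $\beta_2=\sqrt\pi/2$. In both cases $\beta_2>\beta_1$, so small $a$ gives a gap pair. Lemma 4.1 and Section 4.3 apply.

For the probability inequality, let $\rho_2$ be the supremum of $\mathbb P(|X|\ge1)/\mathbb E|X|^2$ over nonzero $X\in\mathcal G_2$, and let $\rho_1$ be the supremum over radial $X$. In the convex unimodal case, Gauss's inequality gives $\rho_1=4/9$, while the disc of radius $\sqrt2$ gives $\rho_2\ge1/2$. In the Gaussian case, $\rho_1=\max_tt^2\,\mathbb P(|Z|\ge t)<0.34$ for a standard normal $Z$, while $\rho_2\ge1/e$. So $\rho_2>\rho_1$ in both cases.

Take $\kappa=|\cdot|$ and $q=\rho_2|\cdot|^2$, so that $\Phi=0$. By (L2), $\mathbb P(|X|\ge1/2)\le C(\mathbb E|X|^2)^2$. Hence $\mathbb E|X_i|^2$ stays bounded away from zero and infinity along any maximising sequence for $\rho_2$, and along any sequence with $\Psi_{(1+1/i)\kappa}(X_i)>0$. Every limit point of such a sequence attains $\rho_2$, and so has rank two. This gives a critical generator.

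Run the reduction with $S$ replaced by $\vartheta S$, for a rational constant $\vartheta\in(0,1)$. In the satisfiable case, mixing with the point mass at zero and using (10) gives $B\ge\vartheta b+2\vartheta c_1\delta^2$. In the unsatisfiable case, (8) gives $B\le\vartheta b+C_1\gamma^2\delta^2$. The gap persists if $C_1\gamma^2\le\vartheta c_1$. In both cases, (8) with $\Gamma=k$ gives $B\le\vartheta b+C_1k^2\delta^2$. As $b$ is bounded, this is at most $\epsilon$ for small $\vartheta$ and large $K$. □

The proof of Theorem 5.1 needs a rigidity property, related to the equality cases of the Prékopa–Leindler inequality [6].

**Lemma B.1.** *If $(X,Y)$ has a log-concave density on $\mathbb R^2$ and both marginals are standard exponential, then $X$ and $Y$ are independent.*

*Proof.* Let $f$ be the upper semicontinuous version of the density. For large $s$, the rectangle $[s,s+1]\times[0,2s]$ has probability at least $e^{-s}(1-e^{-1})-e^{-2s}\ge e^{-s}/2$. It therefore contains a point $z_s$ with $f(z_s)\ge e^{-s}/(4s)$. Along a subsequence, $z_s/s\to(1,a)$ for some $a$.

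Apply log-concavity at the point $(1-u/s)z+(u/s)z_s$ and let $s\to\infty$. This gives
$$f(z+u(1,a))\ge e^{-u}f(z)\qquad\text{for all }z\text{ and }u\ge0.$$
Thus $e^xf(x,w+ax)$ is nondecreasing in $x$. Its integral over $w$ equals one for almost every $x>0$, so up to null sets it does not depend on $x>0$. Hence $W=Y-aX$ is independent of $X$.

It follows that $\mathbb Ee^{i\theta W}=(1-ia\theta)/(1-i\theta)$, which tends to $a$ as $\theta\to\infty$. Since $W$ has a density, the Riemann–Lebesgue lemma forces $a=0$. □

*Theorem 5.1:*

For the lower bound, note that $\omega$ rows of $\Sigma^{1/2}$ are orthonormal. Extend them to an orthonormal basis, and let $X$ have independent centred standard exponential coordinates in that basis. Then $\xi=\Sigma^{1/2}X$ is feasible and has $\omega$ independent coordinates that each exceed $t$ with probability $e^{-1-t}$.

For the upper bound, call coordinate $i$ *heavy* if $\mathbb P(\xi_i\ge t)>e^{-(1+c)t}$. By the union bound, it suffices to show that heavy coordinates are pairwise uncorrelated when $c$ is small and $t$ is large.

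Otherwise there are $c_j\to0$, $t_j\to\infty$ and standardised log-concave pairs $(X_j,Y_j)$ whose coordinates are both heavy and whose correlation has modulus in $[\beta,1-\beta]$. Pass to a weak limit $(X,Y)$. It is standardised and satisfies the same bounds on the correlation, so it has a log-concave density.

The function $G_j(s)=\mathbb P(X_j\ge s)$ is log-concave. For $s<s'<t_j$, this gives
$$\log G_j(s')\ge\log G_j(s)-\frac{s'-s}{t_j-s}(1+c_j)t_j.$$
In the limit, the nondecreasing function $H(s)=-\log\mathbb P(X\ge s)$ is finite and 1-Lipschitz. The variable $H(X)$ is standard exponential. For an independent copy $X'$ of $X$,
$$2=\mathbb E(H(X)-H(X'))^2\le\mathbb E(X-X')^2=2.$$
Equality forces $H(X)-X$ to be constant, so $X+1$ is standard exponential. The same holds for $Y+1$. By Lemma B.1 the correlation is zero, a contradiction. □

*Corollary 5.3:*

For every $R$ there is a $\Delta$ such that, given an integer $s$ and a graph of maximum degree at most $\Delta$, it is NP-hard to distinguish independence number at most $s$ from independence number at least $Rs$ [1]. By taking disjoint copies, we may assume that $s$ exceeds any given constant.

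Let $A$ be the adjacency matrix and set $\Sigma=I+A/(2\Delta)\succ0$. Then $\omega$ is the independence number, $n\le(\Delta+1)\omega$, and Theorem 5.1 applies with $\beta=1/(2\Delta)$. Choose an integer $t$ with $\epsilon/8\le se^{1-t}\le\epsilon/2$.

If $\omega\le s$, then $B_{\rm lc}\le se^{1-t}\big(1+(\Delta+1)e^{-ct}\big)\le\epsilon$ for large $s$. If $\omega\ge Rs$, then $B_{\rm lc}\ge1-\exp(-R\epsilon/(8e^2))$. This is at least $1-\epsilon$ when $R$ is chosen large enough in terms of $\epsilon$. □
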